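# Lifetime Poverty on Thin Sets: Only Countable Sets Are Negligible

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual with an exponential lifetime invests without constraints in a Black–Scholes market and consumes at a rate that is a Lipschitz function of her wealth. We ask in which sets of wealth levels she can spend a positive part of her life. Leaving aside the levels at which interest and income exactly cover consumption, we prove that a Borel set qualifies if and only if it is uncountable. In particular, every Cantor set qualifies, however thin. We use this construction to characterize minimum expected lifetime poverty for every bounded Borel poverty function, provided the penalty for ruin is at least the cost of lifelong maximal poverty. This minimum equals the value of the weak formulation after an explicit change of the poverty function on a countable set. For null sets lying between initial wealth and a level below the safe level, we compute the maximum expected time spent in the set.

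## 1 Introduction

Donaldson and Weymark [8] distinguish two definitions of the poor, which differ only in the treatment of a person who is exactly on the poverty line. Both definitions occur in optimal investment. Bayraktar and Young [3] minimize the time that wealth spends strictly below a level. Cohen and Young [6], who minimize a general *poverty function* of wealth with a penalty for ruin, count the line itself as poor in their explicit examples. The distinction is harmless if the individual cannot live on the line. This suggests a broader question. *In which sets of wealth levels can she spend a positive part of her life?* Equivalently, on which sets can one alter the poverty function without altering the problem?

There are two natural guesses. If the amount invested were bounded away from zero, the negligible sets would include all Lebesgue-null sets; see Krylov [14]. But the individual may withdraw from the market. If she could also choose the filtration, as in the weak formulation of stochastic control, she could make her wealth stick at a single point, and no non-empty set would be negligible.

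For the strategies of [6], which are adapted to the price of the risky asset, neither guess is correct. We assume Lipschitz consumption and poverty functions with values in $[0,\lambda\rho]$, in which $\lambda$ is the hazard rate and $\rho$ the penalty for ruin. We prove the following.

- A Borel set that contains no break-even level is negligible exactly when it is countable (Theorem 5.1).
- For every Borel poverty function, the value function is the greatest convex function that satisfies the Hamilton–Jacobi–Bellman inequality almost everywhere and a first-order inequality off a countable set. It equals the weak value of an explicitly modified poverty function (Theorem 4.1).
- For a null set lying between initial wealth and a level below the safe level, the maximum expected occupation time is given by an explicit formula (Theorem 5.2).

The closest work concerns sticky Brownian motion. Chitashvili [5], Engelbert and Peskir [12], and Bass [2] proved that its equations have no strong solution, and Warren [19] proved that the associated filtration is not cosy. That countable sets are negligible (Lemma 2.1) is an adaptation of the coupling method of Tsirelson [18], as developed in [1, 11, 19]. We include a proof for completeness. Our contribution is the converse, Theorem 3.1, and the resulting solution of the control problem: the obstruction that rules out sticking at a point disappears on every perfect set.

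Cox, Hobson, and Obłój [7] realize any integrable law at an exponential time by a generalized martingale diffusion, but they do not require a strong solution. Equality of strong and weak values is classical for continuous costs; see El Karoui and Tan [10]. Theorem 4.1 identifies, in this model, the correction needed for Borel costs. Describing a value function as an extremal solution of inequalities goes back to Dubins and Savage [9], and our use of vanishing local times follows Le Gall [15].

The paper proceeds as follows. Section 2 presents the model and a verification lemma. Section 3 constructs strategies that keep wealth in a perfect set. Section 4 characterizes the value function, Section 5 treats two-valued poverty functions, and Section 6 concludes.

## 2 The model

### 2.1 Background and statement of problem

The riskless rate is $r$, and the risky asset has drift $\mu>r$ and volatility $\sigma>0$. Let $B$ be the driving Brownian motion, and set $\theta=(\mu-r)/\sigma$ and $m=\theta^2/2$. If $\pi_t$ is the amount invested in the risky asset, we call $u_t=\sigma\pi_t$ the *strategy*. With income $A$ and consumption $c(\cdot)$, wealth follows
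$$
dW_t=\big(\theta u_t-b(W_t)\big)dt+u_t\,dB_t,\qquad W_0=w>a,\qquad b(x):=c(x)-A-rx .
$$
Here $a$ is the ruin level. We assume that $b$ is Lipschitz with constant $\Lambda$, and we extend it as a constant to the left of $a$. The zeros of $b$ are the *break-even levels*. In [6], the only one above $a$ is the safe level, when that level is finite.

A strategy is *admissible* if it is progressively measurable for the augmented filtration of $B$ and $\int_0^tu_s^2\,ds<\infty$ almost surely for all $t$. A *weak strategy* is defined in the same way, except that the filtered probability space on which $B$ is a Brownian motion may be chosen freely.

Let $\tau_a$ be the time of ruin. Death occurs at an independent exponential time with rate $\lambda>0$. Given $\rho>0$, a *poverty function* is any Borel function $l:(a,\infty)\to[0,\lambda\rho]$. The upper bound is the condition imposed in [6] to exclude deliberate ruin; we do not assume monotonicity. The cost of a strategy is
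$$
J(w;u)=\mathbb E\Big[\int_0^{\tau_a}e^{-\lambda t}\,l(W_t)\,dt+\rho e^{-\lambda\tau_a}\Big]\in[0,\rho].
$$
Let $V(w)=V(w;l)$ be its infimum over admissible strategies, and let $\overline V(w;l)\le V(w;l)$ be its infimum over weak strategies.

We write $L^y(X)$ for the local time of a continuous semimartingale $X$, right-continuous in $y$. We use the occupation and Itô–Tanaka formulas and the following consequences of them [17, Chapter VI].

- $L^y(X)-L^{y-}(X)=2\int\mathbf 1_{\{X=y\}}dX$. If $X\ge0$, then $\int\mathbf 1_{\{X=0\}}dX=\frac12L^0(X)$ is non-decreasing.
- If $d\langle X\rangle\le n^2(X-y)^2dt$, then $L^y(X)=0$.
- If $N$ is Lebesgue-null, then $u_t=0$ for almost every $t$ such that $W_t\in N$.

For a fixed horizon $T$, let $\mathbb Q\sim\mathbb P$ be the measure under which $\tilde B_t=B_t+\theta t$ is a Brownian motion on $[0,T]$. It generates the same filtration as $B$, and $dW=-b(W)dt+u\,d\tilde B$. Let $\|\cdot\|$ be the supremum norm on $[0,T]$.

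Let $\mathcal X_R$ be the set of wealth processes of admissible strategies, started at $w$ and not stopped at ruin, for which $\|\int u\,d\tilde B\|\le R$. By Gronwall's inequality and Tanaka's formula, there is a constant $C_R$ such that every $X\in\mathcal X_R$ satisfies
$$
\|X\|\le C_R,\qquad \|b(X)\|\le C_R,\qquad \mathbb E^{\mathbb Q}\langle X\rangle_T\le C_R,\qquad \sup_y\mathbb E^{\mathbb Q}L^y_T(X)\le C_R. \tag{2.1}
$$

### 2.2 Verification lemma

We begin with the one property of admissible strategies that weak strategies lack.

**Lemma 2.1.** *If $b(d)\ne0$, then $\int_0^\infty\mathbf 1_{\{W_t=d\}}dt=0$ almost surely under every admissible strategy.*

**Proof.** Fix $T$ and work under $\mathbb Q$. By stopping investment when $|\int u\,d\tilde B|$ reaches $R$, we may assume that $W\in\mathcal X_R$. Let $B^\perp$ be an independent Brownian motion, and let $\alpha\in(0,1)$. Let $W'$ be obtained from $\alpha\tilde B+\sqrt{1-\alpha^2}B^\perp$ in the way that $W$ is obtained from $\tilde B$. Set
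$$
X=\operatorname{sgn}(b(d))(d-W),\quad X'=\operatorname{sgn}(b(d))(d-W'),\quad D=X-X',\quad H=\sqrt{X^2+X'^2}.
$$
The volatility vectors $v,v'\in\mathbb R^2$ of $X,X'$ satisfy $|v\cdot v'|\le\alpha|v||v'|$.

As a convex function of a continuous semimartingale, $H$ is a semimartingale [16]. Let $\Gamma=\{t\le T:H_t=0\}$. Because $H-X$ is non-negative and vanishes on $\Gamma$,
$$
|b(d)|\operatorname{Leb}(\Gamma)=\int\mathbf 1_\Gamma\,dX\le\int\mathbf 1_\Gamma\,dH=\tfrac12L^0_T(H). \tag{2.2}
$$

On $\{H>0\}$, define $e=(X'v-Xv')/H$. Apply Itô's formula to $(\eta+H^2)^{1/2}$, whose gradient in $(X,X')$ is bounded by $1$. The second-order term is at least $\frac12H^2|e|^2(\eta+H^2)^{-3/2}dt$. Taking expectations and letting $\eta\downarrow0$ gives
$$
\int_0^T\mathbf 1_{\{H>0\}}\frac{|e|^2}{H}\,dt<\infty\quad\text{almost surely.} \tag{2.3}
$$
The bound on $v\cdot v'$ implies $|e|^2\ge(1-\alpha)\min(|v|,|v'|)^2$. Thus, on $\{H>0\}$,
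$$
d\langle H\rangle\le(|v|^2+|v'|^2)\,dt\le2\,d\langle D\rangle+\frac{3|e|^2}{1-\alpha}\,dt .
$$
Integrate over $\{0<H<\varepsilon\}\subset\{|D|<2\varepsilon\}$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. The last term disappears by (2.3), so $L^0_T(H)\le4\big(L^0_T(D)+L^{0-}_T(D)\big)$. By (2.2) and Tanaka's formula,
$$
|b(d)|\int_0^T\mathbb Q(W_t=W'_t=d)\,dt\le4\,\mathbb E^{\mathbb Q}\Big[|D_T|+\Lambda\int_0^T|D_t|\,dt\Big].
$$

As $\alpha\uparrow1$, the copy of any bounded functional of $\tilde B$ converges to that functional in $L^1$; to see this, approximate by bounded continuous functionals. Hence the right side tends to $0$, and the left side tends to $|b(d)|\int_0^T\mathbb Q(W_t=d)\,dt$. ∎

For a convex function $K$, let $K'(x)$ denote the left derivative if $b(x)\ge0$ and the right derivative if $b(x)<0$. Then $-bK'=\max(-bK'_-,-bK'_+)$ is upper semicontinuous. Let $K''$ denote the second derivative, which exists almost everywhere, and define
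$$
\mathcal L^uK=(\theta u-b)K'+\tfrac12u^2K''-\lambda K .
$$
Note that $\mathcal L^0K=-bK'-\lambda K$ is defined at every point.

Let $\mathcal K(l)$ be the set of convex functions $K:(a,\infty)\to[0,\rho]$ such that

- **(A)** $\inf_u\mathcal L^uK+l\ge0$ almost everywhere;
- **(B)** $\mathcal L^0K+l\ge0$ everywhere outside a countable subset of $\{b\ne0\}$.

**Lemma 2.2.** *If $K\in\mathcal K(l)$, then $K\le V(\cdot\,;l)$. If the inequality in (B) has no exceptional points, then $K\le\overline V(\cdot\,;l)$.*

**Proof.** The Itô–Tanaka formula expresses $K(W)-K(w)$ as $\int K'_-(W)\,dW+\frac12\int L^y(W)K''(dy)$. Replacing $K'_-$ by $K'_+$ at a kink $y$ merely replaces $L^y$ by $L^{y-}\ge0$. Discarding the singular part of the measure $K''(dy)$, we obtain
$$
d\big(e^{-\lambda t}K(W_t)\big)\ge e^{-\lambda t}\mathcal L^{u_t}K(W_t)\,dt+e^{-\lambda t}K'(W_t)u_t\,dB_t .
$$

For almost every $t<\tau_a$, we have $\mathcal L^{u_t}K(W_t)+l(W_t)\ge0$. Indeed, when $W_t$ lies in the null set where (A) is unavailable, we have $u_t=0$, and (B) applies. If (B) has exceptional points, an admissible strategy spends no time at them, by Lemma 2.1.

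Let $\tau_n$ be the first time that $t\ge n$, $W_t\le a+1/n$, or $\int_0^tu_s^2\,ds\ge n$. Then
$$
K(w)\le\mathbb E\Big[\int_0^{\tau_n}e^{-\lambda t}l(W_t)\,dt+\rho e^{-\lambda\tau_n}\Big],
$$
and the right side converges to $J(w;u)$. ∎

## 3 Strategies that keep wealth in a perfect set

In this section, $w$ and $T$ are fixed. Probabilities and expectations are under $\mathbb Q$ unless stated otherwise. A *perfect set* is a non-empty compact set without isolated points.

Our aim is to take a strategy under which wealth stays near a point and perturb it slightly, so that wealth stays much nearer to a finite cluster of points. We then repeat the operation at each point of the cluster. The next lemma explains why a cluster helps: $k+1$ points can absorb a small, oscillating input at a cost proportional to $1/k$, regardless of how the points are spaced.

**Lemma 3.1.** *Let $G=\{x_0<\dots<x_k\}\subset[-\eta,\eta]$ contain $0$, with $k\ge1$ and smallest gap $\gamma$. Let $\xi$ be a continuous adapted process of finite variation with $\mathbb E\big[|\xi_0|+\int_0^T|d\xi|\big]\le\nu$. For $n\ge1$, let $Z$ be the strong solution of*
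$$
dZ_t=n\operatorname{dist}(\xi_t+Z_t,G)\,d\tilde B_t,\qquad Z_0=0 .
$$
*Then, for every $h>0$,*
$$
\mathbb Q(\|Z\|\ge h)\le\frac{2\eta+2\nu/k}{h}+\mathbb Q(\|\xi\|\ge\gamma/4).
$$

**Proof.** The coefficient is Lipschitz in $Z$, so the solution exists. Let $\tau=T\wedge\inf\{t:|\xi_t|\ge\gamma/4\}$. Up to time $\tau$, the coefficient is at most $n(\gamma/4+|Z|)$, so $Z_{\cdot\wedge\tau}$ is a square-integrable martingale.

Set $P=\xi+Z$ and $g_i=x_i-x_{i-1}$. Define $\psi(x)=(x-x_{i-1})(x_i-x)/g_i$ on $[x_{i-1},x_i]$, and $\psi=0$ outside $[x_0,x_k]$. This function is non-negative and $1$-Lipschitz, and $\psi(0)=0$. Its kinks lie in $G$, where $P$ has no local time. The Itô–Tanaka formula and the inequality $\psi(P_\tau)\ge0$ therefore give
$$
\sum_{i=1}^k\frac1{g_i}\,\mathbb E\int_0^\tau\mathbf 1_{\{x_{i-1}<P_t<x_i\}}\,d\langle Z\rangle_t\le\nu .
$$

Let $I_i$ be the middle half of $(x_{i-1},x_i)$. If $t<\tau$ and $Z_t\in I_i$, then $P_t\in(x_{i-1},x_i)$. By the occupation formula,
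$$
\sum_{i=1}^k\frac1{g_i}\int_{I_i}\mathbb E L^z_\tau(Z)\,dz\le\nu .
$$
For $|z|\le\eta$, we have $\mathbb EL^z_\tau(Z)=\mathbb E|Z_\tau-z|-|z|\ge\mathbb E|Z_\tau|-2\eta$. Because $I_i$ has length $g_i/2$, it follows that $\mathbb E|Z_\tau|\le2\eta+2\nu/k$. Doob's inequality completes the proof. ∎

Our perturbation will have a slightly incorrect drift. The next lemma converts it into a wealth process.

**Lemma 3.2.** *Let $Y$ be an Itô process with $Y_0=w$ and $dY=(e-b(Y))dt+v\,d\tilde B$, in which $\mathbb E\int_0^T|e_t|\,dt\le\chi$. Let $W^n$ be the wealth process of the admissible strategy $u=v+n(W^n-Y)$. For $\varepsilon>0$, let $\tau_n=T\wedge\inf\{t:|W^n_t-Y_t|\ge\varepsilon\}$. Then*
$$
\mathbb Q(\|W^n-Y\|\ge\varepsilon)\le\frac{e^{\Lambda T}\chi}{\varepsilon},\qquad\lim_{n\to\infty}\mathbb E\int_0^{\tau_n}(W^n_t-Y_t)^2\,dt=0 .
$$

**Proof.** The difference $\Delta=W^n-Y$ is the strong solution of the Lipschitz equation
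$$
d\Delta=\big(b(Y)-b(Y+\Delta)-e\big)dt+n\Delta\,d\tilde B,\qquad\Delta_0=0 .
$$
It has no local time at $0$. Tanaka's formula gives $\mathbb E[e^{-\Lambda\tau_n}|\Delta_{\tau_n}|]\le\chi$, which proves the first claim. Itô's formula for $\Delta^2$ gives $(n^2-2\Lambda)\,\mathbb E\int_0^{\tau_n}\Delta_t^2\,dt\le\varepsilon^2+2\varepsilon\chi$, which proves the second. ∎

In the following proposition, the order of the quantifiers is essential: $F'$ and $\delta$ are chosen before $X$ and $\delta'$.

**Proposition 3.1.** *Let $\Sigma$ be perfect, let $F\subset\Sigma$ be finite and non-empty, and let $R,\varepsilon>0$. There exist a finite non-empty set $F'\subset\Sigma$ and $\delta>0$ with the following property. For all $X\in\mathcal X_R$ and $\delta'>0$, there is $X'\in\mathcal X_{R+1}$ such that, with probability at least $1-\varepsilon$,*
$$
\|X'-X\|\le\varepsilon\quad\text{and}\quad\operatorname{Leb}\{t\le T:\operatorname{dist}(X_t,F)\le\delta,\ \operatorname{dist}(X'_t,F')>\delta'\}\le\varepsilon .
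$$
*The property persists if $\delta$ is decreased.*

**Proof.** We may assume that $(1+\Lambda T)\varepsilon<1$. Write $F=\{y_1,\dots,y_p\}$. Choose $\mathcal C^2$ functions $\zeta_j:\mathbb R\to[0,1]$ with disjoint compact supports, such that $\zeta_j=1$ near $y_j$.

*Step 1: the size of the perturbation.* Suppose that $X\in\mathcal X_R$ and that $U^1,\dots,U^p$ are continuous martingales, started at $0$ and bounded by $2h$. Set
$$
Y=X+\sum_j\zeta_j(X)U^j. \tag{3.1}
$$
Then $\|Y-X\|\le2h$, and $Y$ has the form in Lemma 3.2, with
$$
e\,dt=\big(b(Y)-b(X)\big)dt+\sum_j\Big[U^j\big(\tfrac12\zeta_j''(X)\,d\langle X\rangle-\zeta_j'(X)b(X)\,dt\big)+\zeta_j'(X)\,d\langle X,U^j\rangle\Big].
$$
We have $\mathbb E\langle U^j\rangle_T\le4h^2$. Hence (2.1) and the Kunita–Watanabe inequality give $\mathbb E\int_0^T|e|\,dt\le Ch$, in which $C$ depends only on the $\zeta_j$, $C_R$, $\Lambda$, and $T$. Fix $h$ so that
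$$
2h\le\varepsilon/2,\qquad 2e^{\Lambda T}Ch/\varepsilon\le\varepsilon/4. \tag{3.2}
$$

*Step 2: the choice of $F'$ and $\delta$.* Fix a $\mathcal C^2$ function $\phi$ with $\phi(x)=x$ on $[-1,1]$, $0\le\phi'\le1$, and $\phi'=0$ outside $[-2,2]$. Consider $\delta\le1$ so small that $\zeta_j=1$ on $[y_j-\delta,y_j+\delta]$ for all $j$. For $X\in\mathcal X_R$ with strategy $u$, define
$$
\phi_j(x)=\delta\,\phi\Big(\frac{x-y_j}\delta\Big),\qquad M^j=\int\phi_j'(X)\,u\,d\tilde B,\qquad\xi^j=\phi_j(X)-M^j .
$$
By Itô's formula, $\xi^j$ has finite variation. The occupation formula and (2.1) give
$$
\mathbb E\Big[|\xi^j_0|+\int_0^T|d\xi^j|\Big]\le\nu:=2+C_RT+\tfrac12C_R\int|\phi''|,\qquad\mathbb E\langle M^j\rangle_T\le4\delta C_R .
$$
Thus $\nu$ is independent of $\delta$ and $X$. Also, $\|M^j\|$ and $\|\xi^j\|\le2\delta+\|M^j\|$ tend to $0$ in probability as $\delta\downarrow0$, uniformly over $\mathcal X_R$.

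Choose $k$ and $\eta$ so that $p(2\eta+2\nu/k)/h\le\varepsilon/8$. Because $y_j$ is not isolated in $\Sigma$, there is a set $G_j\subset(\Sigma-y_j)\cap[-\eta,\eta]$ of $k+1$ points that contains $0$. Let $\gamma_j$ be its smallest gap, and set $F'=\bigcup_j(y_j+G_j)$. Finally, choose $\delta$ so that
$$
\sum_j\big[\mathbb Q(\|M^j\|\ge h)+\mathbb Q(\|\xi^j\|\ge\gamma_j/4)\big]\le\varepsilon/8\quad\text{for all }X\in\mathcal X_R .
$$

*Step 3: the perturbation.* Now let $X$ and $\delta'$ be given. Let $Z^j$ be the process in Lemma 3.1 for $G_j$, $\xi^j$, and a parameter $n$. Let $\tau$ be the first time that one of the processes $|Z^j|$, $|M^j|$ reaches $h$. By that lemma and Step 2,
$$
\mathbb Q(\tau\le T)\le\varepsilon/4\quad\text{for every }n. \tag{3.3}
$$
Define $Y$ by (3.1) with $U^j=(Z^j-M^j)_{\cdot\wedge\tau}$. If $t\le\tau$ and $|X_t-y_j|\le\delta$, then $\phi_j(X_t)=X_t-y_j$, and so
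$$
Y_t=y_j+\xi^j_t+Z^j_t .
$$
Moreover,
$$
\mathbb E\int_0^{\tau\wedge T}\operatorname{dist}(\xi^j_t+Z^j_t,G_j)^2\,dt=n^{-2}\,\mathbb E(Z^j_{\tau\wedge T})^2\le h^2/n^2 .
$$
We may therefore fix $n$ so that, with probability at least $1-\varepsilon/4$,
$$
\operatorname{Leb}\{t\le\tau\wedge T:\operatorname{dist}(X_t,F)\le\delta,\ \operatorname{dist}(Y_t,F')>\delta'/2\}\le\varepsilon/2. \tag{3.4}
$$

*Step 4: correction of the drift.* Apply Lemma 3.2 to $Y$, with $\varepsilon/2$ in place of $\varepsilon$. By (3.2), for a sufficiently large parameter we obtain a wealth process $X'$ such that, with probability at least $1-\varepsilon/2$,
$$
\|X'-Y\|<\varepsilon/2\quad\text{and}\quad\operatorname{Leb}\{t\le T:|X'_t-Y_t|>\delta'/2\}\le\varepsilon/2 .
$$
Together with (3.3) and (3.4), this gives both required inequalities with probability at least $1-\varepsilon$.

On that event, the martingale parts of $X'$ and $X$ differ by at most $(1+\Lambda T)\varepsilon<1$. We may therefore stop investing when the martingale part of $X'$ reaches $\pm(R+1)$, without changing $X'$ on that event. Then $X'\in\mathcal X_{R+1}$. The last assertion of the proposition is immediate. ∎

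Iteration now converts time spent near one point of a perfect set into time spent exactly in the set.

**Theorem 3.1.** *Let $\Sigma$ be perfect, $d\in\Sigma$, and $R,\varepsilon>0$. For all sufficiently small $\delta>0$ and every $X\in\mathcal X_R$, there is an admissible strategy whose wealth process $X^*$ satisfies, with $\mathbb P$-probability at least $1-\varepsilon$,*
$$
\|X^*-X\|\le\varepsilon\quad\text{and}\quad\operatorname{Leb}\{t\le T:|X_t-d|\le\delta,\ X^*_t\notin\Sigma\}\le\varepsilon .
$$

**Proof.** Since $\mathbb P(E)\le e^{mT}\mathbb Q(E)^{1/2}$ for events $E$ determined by time $T$, it suffices to prove the statement under $\mathbb Q$.

Set $F_1=\{d\}$ and $\varepsilon_i=2^{-i}\varepsilon$. Inductively, apply Proposition 3.1 to $(F_i,R+i-1,\varepsilon_i)$ to obtain $F_{i+1}\subset\Sigma$ and $\delta_i\le\varepsilon_i$. These choices do not involve $X$. Let $\delta\le\delta_1$.

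Given $X^1=X$, use the proposition with $\delta'=\delta_{i+1}$ to pass from $X^i\in\mathcal X_{R+i-1}$ to $X^{i+1}\in\mathcal X_{R+i}$. By the Borel–Cantelli lemma, $X^i$ converges uniformly on $[0,T]$ to a process $X^*$, almost surely. The martingales $X^i-w+\int b(X^i)\,dt$ then converge uniformly as well. Their limit is a continuous local martingale of the Brownian filtration, so it equals $\int u^*d\tilde B$ with $\int_0^T(u^*_t)^2dt<\infty$. Set $u^*=0$ after time $T$. Then $u^*$ is admissible, and $X^*$ is its wealth process.

With probability at least $1-\varepsilon$, the conclusion of Proposition 3.1 holds at every step. In that case, $\|X^*-X\|\le\varepsilon$. Furthermore, outside a set of times of measure at most $\varepsilon$, the inequality $|X_t-d|\le\delta$ implies $\operatorname{dist}(X^i_t,F_i)\le\delta_i$ for every $i$. Because $\Sigma$ is closed, it then implies $X^*_t\in\Sigma$. ∎

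## 4 Properties of the value function

We return to the measure $\mathbb P$. We need only an elementary half of the dynamic programming principle. For a finite set $D\subset(a,\infty)$, let $V^D=V$ on $D$ and $V^D=\rho$ elsewhere.

**Lemma 4.1.** *For every admissible strategy and every stopping time $\tau\le\tau_a$,*
$$
V(w)\le\mathbb E\Big[\int_0^\tau e^{-\lambda t}l(W_t)\,dt+e^{-\lambda\tau}V^D(W_\tau)\Big].
$$

**Proof.** On $\{\tau<\infty,\,W_\tau=x\}$ with $x\in D$, continue with a nearly optimal strategy for $x$, applied to the Brownian motion $B_{\tau+\cdot}-B_\tau$. Elsewhere, any continuation costs at most $\rho$. ∎

**Proposition 4.1.** *The function $V$ is convex and satisfies (A).*

**Proof.** Let $a<x_1<w<x_2$, take $u\equiv n$, and let $\tau$ be the exit time from $(x_1,x_2)$. Itô's formula for $W^2$ gives $\mathbb E\tau=O(n^{-2})$, and hence $\mathbb EW_\tau=w+O(n^{-1})$. By Lemma 4.1, $V(w)\le\lambda\rho\,\mathbb E\tau+\mathbb EV(W_\tau)$. Letting $n\to\infty$ proves convexity.

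Almost every $x$ is a Lebesgue point of $l$ at which $V$ has a second-order Taylor polynomial $\Phi$. Start at such a point, use a constant $u\ne0$, and let $\tau$ be the exit time from $(x-h,x+h)$. Itô's formula gives $\mathbb E\tau=O(h^2)$ and $\mathbb E\int_0^\tau e^{-\lambda t}dt\sim h^2/u^2$. Tanaka's formula gives $\sup_y\mathbb EL^y_\tau(W)=O(h)$. Thus,
$$
\mathbb E\int_0^\tau|l(W_t)-l(x)|\,dt\le O(h)\int_{x-h}^{x+h}|l(y)-l(x)|\,dy=o(h^2).
$$
Since $V(W_\tau)=\Phi(W_\tau)+o(h^2)$, Lemma 4.1 and Itô's formula yield
$$
0\le\mathbb E\int_0^\tau e^{-\lambda t}(\mathcal L^u\Phi+l)(W_t)\,dt+o(h^2)=\frac{h^2}{u^2}\big(\mathcal L^uV(x)+l(x)\big)+o(h^2).
$$
This proves the inequality for $u\ne0$, and the case $u=0$ follows by continuity. ∎

The next proposition is where Theorem 3.1 enters.

**Proposition 4.2.** *Suppose $l\le q$ on a perfect set $\Sigma\subset(a,\infty)$. If $d\in\Sigma$ and $b(d)\ne0$, then $\mathcal L^0V(d)+q\ge0$.*

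**Proof.** We treat $b(d)>0$. The other case follows by reflecting the construction about $d$, because the argument does not use the sign of $\theta$. Note that $q\ge0$.

Let $0<\delta<h$, with $h$ small. Start at $X_0=d$ and use $u=\min\{1,(d-X)^+/\delta\}$ until the time $\tau$ at which $X$ reaches $d-h$. Use $u=0$ afterwards. On $[0,\tau]$, the process $Y=d-X$ remains in $[0,h]$.

Write $I(\varphi)=\mathbb E\int_0^\tau e^{-\lambda t}\varphi_t\,dt$ and $s=I(1)\le1/\lambda$, so that $\mathbb Ee^{-\lambda\tau}=1-\lambda s$. Itô's formula gives
$$
h(1-\lambda s)=I\big(b(X)-\theta u-\lambda Y\big),\qquad h^2(1-\lambda s)=I\big(u^2+2Y(b(X)-\theta u)-\lambda Y^2\big).
$$
All estimates below are uniform in $\delta$. The second identity implies $I(u^2)\le h^2+O(h)s$, and so $I(u)\le h\sqrt s+O(\sqrt h)s$. The first reads $b(d)s=h+O(h)s+\theta I(u)$. It follows that $s=O(h)$, and then that
$$
s=\frac h{b(d)}+O(h^{3/2}),\qquad I(\mathbf 1_{\{Y>\delta\}})\le I(u^2)=O(h^2). \tag{4.1}
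$$

Choose $T$ with $e^{-\lambda T}=h^2$. For every $\delta$, the process $X$ belongs to $\mathcal X_R$ with $R=h+T\max_{[d-h,d]}b$. We may therefore take $\delta$ small enough for Theorem 3.1 to apply with $\varepsilon=h^2$. Follow the resulting strategy until $\tau\wedge T$, and invest nothing afterwards.

Set $z=d-h-h^2$. Apply Lemma 4.1 with $D=\{z\}$, stopping at ruin or at the first visit to $z$ from time $\tau\wedge T$ on, whichever comes first. The random variable inside the expectation never exceeds $\rho$, so the exceptional event in Theorem 3.1 contributes $O(h^2)$.

Outside that event, ruin does not occur before $\tau\wedge T$. If $\tau\le T$, wealth then drifts to $z$ within a further time $O(h^2)$. If $\tau>T$, the entire contribution after time $T$ is at most $\rho h^2$. In either case, the random variable is at most
$$
\int_0^\tau e^{-\lambda t}\big(q+\lambda\rho\,\mathbf 1_{\{Y_t>\delta\}}\big)dt+e^{-\lambda\tau}V(z)+O(h^2).
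$$
By (4.1), $V(d)-V(z)\le(q-\lambda V(z))s+O(h^2)$. Divide by $h$ and let $h\downarrow0$ to obtain $b(d)V'_-(d)\le q-\lambda V(d)$. ∎

To state our main theorem, define the lower limit of $l$ that ignores countable sets:
$$
l_*(x)=\sup\big\{q:\ \{l<q\}\text{ is countable in some neighborhood of }x\big\}\in[0,\lambda\rho].
$$
For each rational $q$, the set $\{l<q<l_*\}$ is locally countable, and hence countable. Thus $\{l<l_*\}$ is countable. Define
$$
l^\sharp=\max(l,l_*)\ \text{ on }\{b\ne0\},\qquad l^\sharp=l\ \text{ on }\{b=0\}.
$$

**Theorem 4.1.** *Let $b$ be Lipschitz, and let $l:(a,\infty)\to[0,\lambda\rho]$ be Borel.*

*(i) The function $V(\cdot\,;l)$ is the greatest element of $\mathcal K(l)$.*

*(ii) We have $V(\cdot\,;l)=\overline V(\cdot\,;l^\sharp)$.*

**Proof.** For (i), by Lemma 2.2 and Proposition 4.1, we need only verify (B). If $b(x)=0$, investing nothing keeps wealth at $x$. Thus $\lambda V(x)\le l(x)$, as required.

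For rational $q$, consider the Borel set
$$
\{x:\ b(x)\ne0,\ \ l(x)<q<-\mathcal L^0V(x)\}.
$$
Every uncountable Borel subset of $\mathbb R$ contains a perfect set [13, Theorem 13.6]. By Proposition 4.2, this set contains none, so it is countable. Taking the union over $q$ proves (B).

For (ii), fix $x$ and $q>l_*(x)$. The set $\{l<q\}$ is uncountable in every neighborhood of $x$. It therefore contains a sequence converging to $x$ along which the inequality in (B) holds. Because $\mathcal L^0V$ is upper semicontinuous, we conclude that
$$
\mathcal L^0V(x)+l_*(x)\ge0\quad\text{for every }x>a. \tag{4.2}
$$
Hence $V(\cdot\,;l)$ belongs to $\mathcal K(l^\sharp)$, with no exceptional points in (B). Lemmas 2.2 and 2.1 give
$$
V(\cdot\,;l)\le\overline V(\cdot\,;l^\sharp)\le V(\cdot\,;l^\sharp)=V(\cdot\,;l). \qquad ∎
$$

**Corollary 4.1.** *The admissible and weak values agree if $l\ge l_*$ on $\{b\ne0\}$. In particular, they agree if $l$ is monotone or upper semicontinuous.*

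**Remark 4.1.** The modification of $l$ cannot be omitted. Let $b(d)>0$, $w=d$, and $l=\lambda\rho\,\mathbf 1_{\{x\ne d\}}$. Then $V\equiv\rho$ by Lemma 2.1.

For the weak problem, use the classical time change that produces a sticky boundary. Solve $dY=(\theta-b(Y))dt+dB'-dk$ on $(-\infty,d]$, with reflection term $k$, and let $\mathcal T$ be the inverse of $t+k_t/b(d)$. Then $W=Y_{\mathcal T}$ is the wealth process of the weak strategy $u=\mathbf 1_{\{W<d\}}$. The driving Brownian motion is $B'_{\mathcal T}+\int\mathbf 1_{\{W=d\}}dB''$, with $B''$ an independent Brownian motion. This process spends time $k_{\mathcal T}/b(d)>0$ at $d$, so $\overline V(d;l)<\rho$.

## 5 Two-valued poverty function

For a Borel set $N\subset(a,\infty)$, take $\rho=1/\lambda$ and $l=1-\mathbf 1_N$. Then
$$
\Theta(w;N):=\frac1\lambda-V(w)=\sup_u\,\mathbb E\int_0^{\tau_a}e^{-\lambda t}\,\mathbf 1_N(W_t)\,dt
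$$
is the maximum expected time spent in $N$ before death or ruin. Here "maximum" means the supremum over admissible strategies.

### 5.1 General rate of consumption

We can now answer the question in the introduction.

**Theorem 5.1.** *Let $w>a$, and let $N\subset(a,\infty)$ be a Borel set containing no break-even level. The following are equivalent.*

*(i) $N$ is countable.*

*(ii) Any two poverty functions that agree outside $N$ have the same value at $w$.*

*(iii) $\Theta(w;N)=0$.*

**Proof.** Lemma 2.1 shows that (i) implies (ii). Comparing $\lambda\rho(1-\mathbf 1_N)$ with the constant $\lambda\rho$ shows that (ii) implies (iii).

Suppose (iii) holds. The function $\Theta(\cdot\,;N)$ is concave and non-negative, and it vanishes at an interior point, so it vanishes identically. Thus $V\equiv1/\lambda$, and $\mathcal L^0V+l=-1$ on $N$. By Theorem 4.1(i), $N$ is countable. ∎

Next, we compute $\Theta$. Suppose that $b>0$ on $[a,\bar d]$; in the setting of [6], this holds when $b(a)>0$ and $\bar d$ is below the safe level. Let $g$ solve
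$$
g''=-\frac{m\,(g')^2}{\lambda g+bg'},\qquad g(a)=0,\quad g'(a)=1. \tag{5.1}
$$
While $g'>0$, we have $-m/b\le(\log g')'<0$. The solution therefore exists on $[a,\bar d]$, where it is increasing and strictly concave. Equation (5.1) says that $\max_u\mathcal L^ug=0$. This is the equation for maximizing the discounted reward from reaching a goal; compare Browne [4].

Let $N^*$ be the closed set of *condensation points* of $N$, that is, the points whose every neighborhood meets $N$ in an uncountable set. Recall that $N\setminus N^*$ is countable.

**Theorem 5.2.** *Suppose that $b>0$ on $[a,\bar d]$ and $w>a$. If $N\subset[w,\bar d]$ is an uncountable Borel set of Lebesgue measure zero, then*
$$
\Theta(w;N)=\max_{d\in N^*}\frac{g(w)}{\lambda g(d)+b(d)g'(d)} . \tag{5.2}
$$

**Proof.** Let $C=\max_{N^*}(\lambda g+bg')^{-1}$ and $U(x)=\min\{Cg(x\wedge\bar d),1/\lambda\}$. The function $K=1/\lambda-U$ is convex, and $\mathcal L^uK+l=-\mathcal L^uU-\mathbf 1_N$.

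Condition (A) holds by (5.1), because $N$ is null. The inequality in (B) reads $\lambda U+bU'\ge\mathbf 1_N$. By the choice of $C$, it can fail only on $N\setminus N^*$ or at the kink of $U$. Lemma 2.2 gives $\Theta(w;N)\le Cg(w)$.

Conversely, fix $d\in N^*$ and write $\Theta=\Theta(\cdot\,;N)$. For $x\in(a,d)$, use the Lipschitz feedback $u=-\theta g'/g''$ until the exit time $\tau$ from $(a,d)$. Then $e^{-\lambda t}g(W_t)$ is a bounded martingale up to $\tau$, so $\mathbb E[e^{-\lambda\tau};W_\tau=d]=g(x)/g(d)$. Lemma 4.1 yields
$$
\Theta(x)\ge\Theta(d)\,\frac{g(x)}{g(d)}\quad\text{for }a<x\le d,\qquad\text{and hence}\qquad\Theta'_-(d)\le\Theta(d)\,\frac{g'(d)}{g(d)} .
$$
Because $l_*(d)=0$, inequality (4.2) gives
$$
1\le\lambda\Theta(d)+b(d)\Theta'_-(d)\le\frac{\Theta(d)}{g(d)}\big(\lambda g(d)+b(d)g'(d)\big).
$$
Combining these inequalities at $x=w$ gives $\Theta(w)\ge g(w)/(\lambda g(d)+b(d)g'(d))$. ∎

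Thus, within this class of sets, the answer depends on $N$ only through its condensation points. Its Hausdorff dimension plays no role.

### 5.2 Constant and proportional rates of consumption

In both cases solved in [6], $b$ is affine with slope $-\bar r\ne0$. Here $\bar r=r>0$ for constant consumption, and $\bar r=r-\kappa<0$ for $c(x)=\kappa x$. Let $\beta_1>0>\beta_2$ be the roots of
$$
m\beta^2-(\bar r-\lambda+m)\beta-\lambda=0 .
$$
Set $k_0=b(a)/(m(\beta_1-\beta_2))$, and define $y=y(x)\in(0,1]$ by
$$
b(x)=k_0\big[(m\beta_1+\lambda)y^{\beta_1-1}-(m\beta_2+\lambda)y^{\beta_2-1}\big].
$$
Because $(m\beta_i+\lambda)(\beta_i-1)=\bar r\beta_i$, differentiation gives $dx/dy=-k_0(\beta_1y^{\beta_1-2}-\beta_2y^{\beta_2-2})$. Hence $y(x)$ is well defined for all $x\ge a$, with $y(a)=1$.

The function $g=k_0(y^{\beta_2}-y^{\beta_1})$ satisfies $g'=y$ and
$$
\lambda g+bg'=mk_0(\beta_1y^{\beta_1}-\beta_2y^{\beta_2})=-m(g')^2/g'' .
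$$
It therefore solves (5.1), and (5.2) becomes
$$
\Theta(w;N)=\max_{d\in N^*}\frac{y(w)^{\beta_2}-y(w)^{\beta_1}}{m\big(\beta_1y(d)^{\beta_1}-\beta_2y(d)^{\beta_2}\big)} .
$$

**Remark 5.1.** Take constant consumption, $a=0$, and $r=\lambda=2m$, so that $\beta_1=2$ and $\beta_2=-1$. If $w$ is $16/27$ of the safe level, then $y(w)=3/4$. Let $N$ be any perfect null set that lies below the safe level and has minimum $w$. Choosing $d=w$ gives $\lambda\Theta(w;N)\ge37/59$. The individual can thus spend more than $62\%$ of her life expectancy in $N$, although she can spend no time at any one of its points.

## 6 Conclusions

Away from break-even levels, the negligible Borel sets of the lifetime poverty problem are exactly the countable sets. Whether a person on the poverty line counts as poor therefore makes no difference to the cost of any admissible strategy. For the monotone poverty functions of [6], the weak formulation also has the same value. For general Borel poverty functions, a change on a null set can change the value, and Theorem 4.1 describes its effect.

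Our construction depends on the path of wealth and uses the freedom to borrow and sell short without limit. We have not determined which sets can be occupied when investment is bounded, nor when the infimum in Theorem 4.1 is attained.
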